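# Optimal Mean Estimation without a Variance or Full Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the common mean $\mu$ of random vectors $X_1,\dots,X_n\in\mathbb R^d$ whose one-dimensional marginals have central moments of order $1+\alpha$ at most one, where $\alpha\in(0,1]$. For independent samples, Cherapanamjeri, Tripuraneni, Bartlett and Jordan found the optimal confidence radius and attained it in polynomial time. We solve the problem for $t$-wise independent samples, for every $t\ge2$. For failure probability $\delta$, put

$$s=\min\{\lfloor t/2\rfloor,\lceil\log(1/\delta)\rceil\},\qquad m=d+s\Big(1+\frac ds\Big)^{\lceil s/2\rceil/s}\delta^{-1/s}.$$

For $n\gtrsim m$, the optimal radius is $(m/n)^{\alpha/(1+\alpha)}$ up to absolute constants, and a deterministic polynomial-time algorithm attains it. In particular, the radius for independent samples is already attainable when

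$$t\ge4\left\lceil\frac{\log(1/\delta)}{\log\big(e+d/\log(1/\delta)\big)}\right\rceil,$$

and this order of independence is necessary.

## 1 Introduction

Random vectors are *$t$-wise independent* if every subfamily of at most $t$ of them is independent. Such samples arise when a Monte Carlo computation or a sketch is driven by a short random seed. We study the following problem.

**Problem.** Let $X_1,\dots,X_n\in\mathbb R^d$ be $t$-wise independent with common mean $\mu$. Suppose that, for a known $\alpha\in(0,1]$,

$$\mathbb E|\langle X_j-\mu,v\rangle|^{1+\alpha}\le1\quad\text{for all }j\text{ and all }\|v\|=1.\tag{MC}$$

Given $\delta\in(0,1/16]$, find an estimator $\hat\mu$ with the smallest radius $r_\delta$ such that $\mathbb P\{\|\hat\mu-\mu\|>r_\delta\}\le\delta$.

Throughout, we write

$$p=1+\alpha,\qquad\theta=\frac{\alpha}{1+\alpha},\qquad k=\log(1/\delta).$$

The letters $c,C$ denote positive absolute constants, as do the constants implicit in $\lesssim$ and $\asymp$. None depends on $\alpha$ or $t$.

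For i.i.d. samples and $n\gtrsim k$, the main theorem of Cherapanamjeri, Tripuraneni, Bartlett and Jordan [CTBJ22] gives a polynomial-time estimator with the optimal radius

$$r_\delta\asymp\sqrt{\frac dn}+\Big(\frac dn\Big)^\theta+\Big(\frac kn\Big)^\theta.\tag{1}$$

Their proof uses independence for sample splitting, symmetrization and the bounded differences inequality. How much independence does (1) require, and what is the best radius when less is available?

The answers depend on the quantity

$$m_s=d+s\Big(1+\frac ds\Big)^{\lceil s/2\rceil/s}\delta^{-1/s},\qquad s=1,2,\dots$$

**Theorem 1.** *There are an absolute constant $C_0$ and a deterministic polynomial-time algorithm with the following property. Let $X_1,\dots,X_n$ be $t$-wise independent with mean $\mu$, and suppose they satisfy (MC). Let $s\le t/2$ be a positive integer with $n\ge C_0s\delta^{-1/s}$. Given the sample and $\alpha,\delta,s$, the algorithm returns $\hat\mu$ such that, with probability at least $1-\delta$,*

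$$\|\hat\mu-\mu\|\le C\left(\sqrt{\frac{m_s}n}+\Big(\frac{m_s}n\Big)^\theta\right).$$

For $s=\lceil k\rceil$ we have $m_s\asymp d+k$, and the condition on $n$ becomes $n\gtrsim k$. Up to the values of constants, Theorem 1 therefore contains the upper bound of [CTBJ22], with $2\lceil k\rceil$-wise independence in place of the i.i.d. assumption. Our second theorem gives a matching lower bound for every $t$.

**Theorem 2.** *Let $t\ge2$, let $s=\min\{\lfloor t/2\rfloor,\lceil k\rceil\}$, and let $n\ge m_s$. For every estimator $\hat\mu$ there are $t$-wise independent, identically distributed $X_1,\dots,X_n$ satisfying (MC) such that*

$$\mathbb P\big\{\|\hat\mu-\mu\|\ge c\,(m_s/n)^\theta\big\}>\delta.$$

Since $m_s\ge s\delta^{-1/s}$, the two theorems determine the optimal radius whenever $n\ge C_0m_s$. Some cases are listed below.

| $t$ | order of $m_s$ |
|---|---|
| $2,3$ | $d/\delta$ |
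| $4,5$ | $d+(d/\delta)^{1/2}$ |
| $6,7$ | $d+(d^2/\delta)^{1/3}$ |
| $8,9$ | $d+(d^2/\delta)^{1/4}$ |
| at least $2\lceil k\rceil$ | $d+\log(1/\delta)$ |

**Corollary 3.** *If $n\ge C(d+k)$ and $t\ge4\lceil k/\log(e+d/k)\rceil$, then (1) is attainable in polynomial time. Conversely, suppose that the radius $K((d+k)/n)^\theta$ is attainable for all large $n$. Then $t\ge k/\log(K'(1+d/k))$, where $K'\ge e$ depends only on $K$ and $\alpha$.*

We note three features of these results.

- Less independence is needed as the dimension grows. Four-wise independence gives (1) for all $\delta\ge1/d$, and constant $t$ suffices whenever $1/\delta$ is polynomial in $d$.
- The exponent of $\delta$ depends on $\lfloor t/2\rfloor$, while the exponent of $d$ also depends on the parity of $\lfloor t/2\rfloor$. Both effects appear in the lower bound.
- The same algorithm attains (1) under martingale dependence (Theorem 4 in Appendix F).

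For $n<m_s$, we claim optimality only when $m_s\asymp d+k$, where the lower bound for independent samples applies. As in [CTBJ22], the algorithm is given $\alpha$.

The main obstacle in the upper bound is that only functions of at most $t$ samples have known expectations. A union bound over a net of directions would need $t$ of order $d$. Markov's inequality applied to the $2s$-th moment of the error gives at best $(d+s)\delta^{-1/s}$ in place of $m_s$. We instead project the sample onto a Gaussian direction, form an elementary symmetric polynomial, and average over the direction *before* squaring. The resulting second moment involves two independent directions, and their near-orthogonality supplies the missing power of $d$.

For the lower bound, we build $t$-wise independent samples that, with probability of order $\delta$, reveal nothing about a constant fraction of the coordinates of the mean.

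## 2 Related Work

**Heavy tails.** The one-dimensional rate under $1+\alpha$ moments appears in [DLLO16]. For finite covariance, the optimal multivariate rate is due to Lugosi and Mendelson [LM19], and polynomial-time estimators were given in [Hop20, CFB19]. The closest work to ours is [CTBJ22]. Tajdini, Lee, Scarlett and Jamieson [TLSJ26] made its estimator adaptive to $\alpha$ and the scale, and treated regression. Aden-Ali et al. [ACH+26] studied $\ell_p$ losses under finite covariance. All of these papers assume independent samples.

Whitehouse et al. [WCMR24] allow martingale dependence under a moment bound on $\|X_j-\mu\|$. Applied under (MC), such a bound multiplies the confidence term by $\sqrt d$.

**Limited independence.** Its use in sketching goes back to [AMS99]. Scalar tail bounds appear in [BR94, SSS95], and elementary symmetric polynomials are used for this purpose in [SSS95, GY20]. The duality between $t$-wise independence and low-degree polynomials is developed in [Baz09, BGP12], and is combined with hypercontractivity in [OZ18]. The one-row case of our Lemma 5.2 is a coarse form of a result of Peled, Yadin and Yehudayoff [PYY11]. We know of no earlier determination of the multivariate minimax radius under $t$-wise independence, even for $\alpha=1$.

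**Borrowed techniques.** Gaussian perturbation of a direction comes from the PAC-Bayesian analysis of Catoni and Giulini [CG17]. Bahmani [Bah21] estimates means through the empirical characteristic function. Our final step is the spectral filter of [DKK+17, SCV18]. The minimax argument that supplies its hypothesis follows [SCV18, DKP20]; see also [HLZ20]. The initial estimate and Lemma A.1 come from [CTBJ22], and the marginals in our lower bound are a variant of theirs.

## 3 Algorithm

Fix $s$ as in Theorem 1 and set

$$q=2\lfloor s/2\rfloor,\quad D=d+s,\quad\Delta=\delta^{-1/s},\quad\Gamma=s(D/s)^{\lceil s/2\rceil/s},\quad m=m_s=d+\Gamma\Delta.$$

The tuning parameters are

$$\epsilon=\min\{m/n,1\},\qquad B=18\sqrt D\,\epsilon^{-1/p},\qquad\omega=\frac{\sqrt s}B,\qquad\kappa=\sqrt{\frac{s\epsilon m}{Dn}}.$$

We also write $\ell=n\epsilon$. The definitions and the assumption $n\ge C_0s\Delta$ give

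$$s\le\Gamma\le D\le m\le2D\Delta,\qquad(\Gamma/D)^s=(s/D)^{q/2},\qquad s\Delta\le\ell,\qquad\kappa^2\le2/C_0.\tag{2}$$

The algorithm has three stages, each of which uses the whole sample. Below, $C_1$ is the absolute constant of Lemma 4.2.

**Algorithm 1 (Mean Estimation).**

1. *Initial estimate.* For each $X_j$, find the smallest closed ball centered at $X_j$ that contains at least $0.6n$ samples. Let $z$ be the center of the smallest of these balls.
2. *Weighting.* Let $w$ be the probability vector with $w_j\propto\exp(-\|X_j-z\|^2/(2B^2))$.
3. *Filtering.* Return $\mathrm{Filter}(X,w,\omega,3C_1\kappa)$.

**Algorithm 2 ($\mathrm{Filter}(x,w,\omega,\eta)$).** Set $\tilde w=w$ and repeat the following steps.

1. Compute $\bar x=\sum_j\tilde w_jx_j/\sum_j\tilde w_j$.
2. Compute the top eigenvalue $\lambda$ and a unit top eigenvector $v$ of $\sum_j\tilde w_j(x_j-\bar x)(x_j-\bar x)^\top$.
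3. If $\lambda\le100\eta/\omega^2$, return $\bar x$.
4. Put $\tau_j=\langle x_j-\bar x,v\rangle^2$ and $\tau_{\max}=\max\{\tau_j:\tilde w_j>0\}$. Multiply each $\tilde w_j$ by $1-\tau_j/\tau_{\max}$. If all weights vanish, return $\bar x$.

Each update sets a positive weight to zero, so there are at most $n$ rounds.

## 4 Proof Overview

There is one lemma for each stage. Their proofs are in the appendices.

**Lemma 4.1.** *With probability at least $1-\delta/2$, we have $\|z-\mu\|\le B$ and $\sum_j\exp(-\|X_j-z\|^2/(2B^2))\ge n/3$.*

Put $y_j=(X_j-\mu)/B$. These vectors have mean zero and satisfy

$$\mathbb E|\langle y_j,v\rangle|^p\le\epsilon\,(\|v\|/\sqrt D)^p\quad\text{for all }v.\tag{3}$$

The central lemma controls a weighted empirical characteristic function. It is uniform over the center $\zeta$ of the weights, which removes the need for sample splitting.

**Lemma 4.2.** *With probability at least $1-\delta/2$,*

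$$\sup_{\|u\|\le\sqrt s,\ \|\zeta\|\le1}\left|\frac1n\sum_je^{-\|y_j-\zeta\|^2/2}\big(e^{\mathrm i\langle y_j,u\rangle}-1\big)\right|\le C_1\kappa.$$

The third lemma is deterministic.

**Lemma 4.3.** *Let $w$ be a probability vector with positive entries, and let $0<\eta\le10^{-4}$. Suppose that*

$$\Big|\sum_jw_je^{\mathrm i\langle x_j-\mu,u\rangle}-1\Big|\le\eta\quad\text{for all }\|u\|\le\omega.$$

*Then $\mathrm{Filter}(x,w,\omega,\eta)$ returns a point within $120\eta/\omega$ of $\mu$.*

The parameters are chosen so that $\kappa/\omega$ has the order claimed in Theorem 1.

### 4.1 Characteristic Function Analysis

Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^d$. They appear only in the analysis. We write $\mathbb E_g$ for Gaussian expectation, $\|f\|_r$ for the corresponding $L_r$ norm, and $\mathbb E$ for expectation over the sample.

For $\chi\in\{\sin,\ \cos-1\}$, define

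$$h(y,g)=\chi(\langle y,g\rangle)-\mathbb E_{g'}\chi(\langle y,g'\rangle),\qquad a_j(g)=h(y_j,g)-\mathbb Eh(y_j,g),\qquad F=\sum_ja_j.\tag{4}$$

A Gaussian change of measure reduces Lemma 4.2 to bounding $F$. To do so, we compare powers of a sum with the elementary symmetric polynomials $e_r(b)=\sum_{|S|=r}\prod_{j\in S}b_j$.

**Lemma 4.4.** *Let $b_1,\dots,b_n$ be real numbers with sum $A$, and let $r\ge1$ be an integer. Let $T>0$ satisfy $T^2\ge8r\sum_jb_j^2$ and $T\ge4r\max_j|b_j|$. Then*

$$|A|\le T+2|r!\,e_r(b)|^{1/r}.$$

*If $r$ is even, then also $A^r\le2^rr!\,e_r(b)+(7T)^r$.*

The second inequality has no absolute value around $e_r$, so integrating it over $g$ preserves cancellation. The second moment of $\mathbb E_ge_q(a(g))$ involves at most $2q$ samples at a time. It is determined by the covariances

$$c_j(g,g')=\mathbb E[a_j(g)a_j(g')].$$

The bound we obtain for these is smaller than the variance bound by a factor $\sqrt{s/D}$.

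**Lemma 4.5.** *Let $R(g)=1+\|g\|/\sqrt D$. Then $|a_j|\le4$, and*

$$(\mathbb E|a_j(g)|^r)^{1/r}\le8\epsilon^{1/r}R(g)\quad\text{for every }r\ge2.$$

*If $q\ge2$, then $(\mathbb E_{g,g'}|c_j|^q)^{1/q}\le C\epsilon\sqrt{s/D}$.*

These lemmas handle even $s$. For odd $s$, the analysis splits the indices at random. It uses $e_{s-1}$ on one part and an ordinary second moment on the other.

## 5 Lower Bound

A distribution on a Boolean cube is *$t$-wise uniform* if every set of at most $t$ coordinates is uniformly distributed. On $\{\pm1\}^{r\times M}$, let $\nu_+$ be the uniform distribution on arrays with constant rows. Call $(r,M)$ *admissible* if some $t$-wise uniform distribution $\nu$ satisfies $\nu\ge9\delta\,\nu_+$ pointwise.

**Lemma 5.1.** *Let $(r,M)$ be admissible, with $r\le d$ and $rM\le n$. For every estimator there is a $t$-wise independent, identically distributed sample satisfying (MC) such that*

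$$\mathbb P\left\{\|\hat\mu-\mu\|\ge\frac18\Big(\frac{rM}{8n}\Big)^\theta\right\}>\delta.$$

*Proof.* Put $\xi=M/(8n)$ and $\lambda=\frac12\xi^{-1/p}r^{1/2-1/p}$, and fix $\sigma\in\{\pm1\}^r$. Generate the sample as follows.

1. Give the samples independent labels. Each label $a\in[r]$ has probability $2\xi$, and the label is $0$ otherwise.
2. Independently draw $x\sim\nu$. For $a\in[r]$ and $b\le M$, give the bit $x_{ab}$ to the $b$-th sample with label $a$. Give every other sample a fresh uniform bit.
3. A sample with label $a\in[r]$ and bit $+1$ equals $\lambda\sigma_a\mathbf e_a$. All other samples equal $0$.

Conditionally on the labels, any $t$ of the bits are independent and uniform. The samples are therefore $t$-wise independent and identically distributed. For a unit vector $v$,

$$\mathbb E|\langle X_j,v\rangle|^p=\xi\lambda^p\sum_{a\le r}|v_a|^p\le\xi\lambda^pr^{1-p/2}=2^{-p}.$$

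Centering at most doubles an $L_p$ norm, so (MC) holds. The mean is $\mu=\xi\lambda\sum_a\sigma_a\mathbf e_a$, and $\|\mu\|=\frac12(r\xi)^\theta$.

Now choose $\sigma$ uniformly, and temporarily replace $\nu$ by $\nu_+$. Call $a$ *hidden* if row $a$ equals $-1$ and at most $M$ samples have label $a$. The expected number of such samples is $M/4$, so $a$ is hidden with probability at least $3/8$.

This event is independent of $\sigma$, and on it the data do not depend on $\sigma_a$. Hence $\mathbb P\{\sigma_a\hat\mu_a\le0\}\ge3/16$ for every $a\le r$. It follows that, with probability at least $1/8$, at least $r/16$ of these coordinates satisfy $\sigma_a\hat\mu_a\le0$. In that case $\|\hat\mu-\mu\|\ge\|\mu\|/4$.

Under $\nu$, the same event has probability at least $9\delta/8$. Some fixed $\sigma$ therefore satisfies the claim. ∎

The next lemma provides large admissible pairs.

**Lemma 5.2.** *There is a $(2s+1)$-wise uniform distribution $\nu\ge\nu_+/K$ on $\{\pm1\}^{r\times M}$ in each of the following cases:*

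1. *$r=1$, $M\ge2s$, and $K=e^{2s+1}(eM/(2s))^s$.*
2. *$r\ge s$, $M$ is even, and $K=e^{2s+1}2^{s+1}M^s\binom rq^{1/2}$, where $q=2\lfloor s/2\rfloor$.*

*Proof.* In this proof, $\mathbb Ef$ and $\|f\|_2$ refer to the uniform distribution on the cube. It suffices to show

$$\mathbb E_{\nu_+}f\le K\,\mathbb Ef\quad\text{for every }f\ge0\text{ of degree at most }2s+1.\tag{5}$$

Indeed, by Farkas' lemma, the functional $f\mapsto\mathbb Ef-K^{-1}\mathbb E_{\nu_+}f$ on polynomials of this degree is then integration against a nonnegative measure $\nu'$. The measure $\nu=\nu'+\nu_+/K$ has the required properties.

A polynomial of degree at most $j$ on the cube satisfies $\|f\|_2\le e^j\,\mathbb E|f|$ [OD14, Theorem 9.22]. Thus $\|f\|_2\le e^{2s+1}\mathbb Ef$ in (5).

Let $\mathcal E$ be the family of sets of at most $2s$ positions that meet every row in an even number of positions. Writing $f=\sum_S\hat f(S)x^S$, we have

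$$\mathbb E_{\nu_+}f=\sum_{S\in\mathcal E}\hat f(S).$$

In case 1, $|\mathcal E|\le(eM/(2s))^{2s}$, and Cauchy–Schwarz proves (5).

In case 2, define the *profile* of a set to be the list of its intersection sizes with the rows. Let $\mathcal B\subseteq\mathcal E$ consist of the sets that meet at most $q$ rows. These sets have at most

$$\binom rq\binom{s+q}q\le N:=4^s\binom rq$$

profiles, and each profile belongs to at most $M^{2s}$ sets. Therefore

$$\sum_{S\in\mathcal B}\hat f(S)\le M^s\sqrt N\,\|f\|_2.\tag{6}$$

If $s$ is even, then $\mathcal B=\mathcal E$ and we are done.

Suppose that $s$ is odd. Every set in $\mathcal A=\mathcal E\setminus\mathcal B$ has exactly two positions in each of $s$ rows. Let $\nu_-$ have independent rows, each uniform on the strings with sum zero.

Such a row satisfies $\prod_b(1+zx_b)=(1-z^2)^{M/2}$. By symmetry, its monomials of odd degree have mean zero, and those of degree $2j\le M$ have mean

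$$(-1)^j\binom{M/2}j\Big/\binom M{2j}.$$

For $j=1$ this equals $-1/(M-1)$. For each $j$, the squares of these means sum to $\binom{M/2}j^2/\binom M{2j}\le1$. Multiplying over rows and summing over profiles gives $\sum_{S\in\mathcal B}(\mathbb E_{\nu_-}x^S)^2\le N$. Since $f\ge0$ and $s$ is odd,

$$0\le\mathbb E_{\nu_-}f\le-(M-1)^{-s}\sum_{S\in\mathcal A}\hat f(S)+\sqrt N\,\|f\|_2.$$

So the bound (6) also holds for $\mathcal A$. Adding the two bounds proves (5). ∎

*Proof of Theorem 2.* By Lemma 5.1, it is enough to find an admissible pair with $r\le d$ and $cm\le rM\le m$.

Independent bits give two admissible pairs: $(d,1)$, and $(1,M_0)$ with $M_0=\lfloor\log_2(2/(9\delta))\rfloor\asymp k$. Both have $rM\le m$, because $m\ge d$ and $m\ge se^{k/s}\ge ek$. These pairs settle every case in which $m\lesssim d+k$, including $s=\lceil k\rceil$. We may therefore assume $s=\lfloor t/2\rfloor$, so that $t\le2s+1$.

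Suppose that $d\ge s$. Apply case 2 of Lemma 5.2 with $r=d$. Since $(D/s)^{q/2}=(D/\Gamma)^s$ and $D\le2d$,

$$K\le(CM)^s(D/s)^{q/2}\le(C'dM/\Gamma)^s.$$

Hence $(d,M)$ is admissible for every positive even $M$ with $dM\le c\Gamma\Delta$. If such an $M$ exists, the largest has $dM\gtrsim\Gamma\Delta+d=m$. Otherwise $m\lesssim d$.

Suppose that $d<s$, so that $m\le3s\Delta$. By case 1, $(1,M)$ is admissible whenever $2s\le M\le cs\Delta$. If such an $M$ exists, the largest has $M\gtrsim m$. Otherwise $\Delta\lesssim1$ and $m\lesssim s\lesssim k$. ∎

## A Auxiliary Results

**Lemma A.1.** *Under (MC), $\mathbb E\|X_j-\mu\|^p\le(\pi d/2)^{p/2}$.*

*Proof.* Write $\|x\|=\sqrt{\pi/2}\,\mathbb E_g|\langle x,g\rangle|$. Apply Jensen's inequality, then (MC), and finally $\mathbb E_g\|g\|^p\le d^{p/2}$. ∎

We use three standard Gaussian facts.

**(G1)** For even $r$, $\mathbb E_g\|g\|^r=d(d+2)\cdots(d+r-2)$. Hence $\|R\|_{4s}\le3$.

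**(G2)** By Gaussian concentration, a $K$-Lipschitz function with Gaussian mean zero satisfies $\|f\|_r\le CK\sqrt r$ for $r\ge2$.

**(G3)** Let $L_u(g)=\exp(\langle u,g\rangle-\|u\|^2/2)$, which is a probability density with respect to the Gaussian measure. Define

$$[f]=\sup_{\|u\|\le\sqrt s}\mathbb E_g\big[|f|L_u\big].$$

Hölder's inequality gives $[f]\le e^{s/(2(r-1))}\|f\|_r$ for $r>1$. In particular,

$$[f]\le e^{s/2}\|f\|_2,\qquad[f]\le e^{3/2}\|f\|_r\quad\text{for }r\ge\max\{2,s-1\}.$$

*Proof of Lemma 4.4.* First suppose that $|A|\ge T$. We show that

$$r!\,e_r(b)/A^r\ge2^{-r}.\tag{7}$$

By homogeneity we may take $A=1$. Then $\max_j|b_j|\le1/(4r)$ and $\sum_jb_j^2\le1/(8r)$. The power sums $P_i=\sum_jb_j^i$ thus satisfy $|P_i|\le(8r)^{-1}(4r)^{2-i}$ for $i\ge2$.

We prove by induction that $e_j\ge e_{j-1}/(2j)>0$ for $1\le j\le r$. The induction hypothesis gives $0<e_{j-i}\le(2r)^{i-1}e_{j-1}$ for $1\le i\le j$. Newton's identity then yields

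$$je_j=\sum_{i=1}^j(-1)^{i-1}P_ie_{j-i}\ge e_{j-1}\Big(1-\frac14\sum_{i\ge2}2^{2-i}\Big)=\frac{e_{j-1}}2.$$

This proves (7), which implies both claims when $|A|\ge T$.

Now suppose that $|A|<T$, so the first claim is trivial. For complex $z$ with $|z|=r/T$,

$$\Big|\prod_j(1+zb_j)\Big|\le\exp\Big(|z||A|+\tfrac12|z|^2\sum_jb_j^2\Big)\le e^{17r/16}.$$

Cauchy's estimate gives $r!\,|e_r(b)|\le(3T)^r$. The second claim follows from $1+6^r\le7^r$. ∎

## B Initial Estimate

*Proof of Lemma 4.1.* By Lemma A.1 and Markov's inequality, each event $\{\|X_j-\mu\|>6\sqrt d\}$ has probability at most $1/4$. The number of these events that occur has the same central moment of order $2s$ as under full independence. By Hoeffding's inequality, that moment is at most $(Csn)^s$. So more than $0.4n$ of them occur with probability at most

$$(C's/n)^s\le(C'/C_0)^s\delta\le\delta/2.$$

Outside this event, at least $0.6n$ samples lie within $6\sqrt d$ of $\mu$. A ball of radius $12\sqrt d$ about any one of them contains them all. The ball selected by the algorithm therefore has radius at most $12\sqrt d$.

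The selected ball also contains one of those samples, so $\|z-\mu\|\le18\sqrt d\le B$. Every sample in it has unnormalized weight at least $e^{-2/9}$, and $0.6e^{-2/9}>1/3$. ∎

## C Analyzing the Characteristic Function

Fix $\chi$ and use the notation (4).

*Proof of Lemma 4.5.* The range of $\chi$ has length $2$, so $|h|\le2$ and $|a_j|\le4$. Since $|\chi(x)|\le\min\{2,|x|\}$, inequality (3) gives

$$\mathbb E|\chi(\langle y_j,g\rangle)|^r\le2^r\epsilon\,(\|g\|/\sqrt D)^p\le2^r\epsilon R(g)^r.$$

Integrating the first inequality over $g$ and using Jensen's inequality gives $\mathbb E|\mathbb E_{g'}\chi(\langle y_j,g'\rangle)|^r\le2^r\epsilon$. The moment bound follows from the triangle inequality, with a factor $2$ for centering.

Fix $g$. The function $c_j(g,\cdot)$ has Gaussian mean zero because $a_j$ does. Since $\mathbb Ea_j(g)=0$ and $\chi$ is $1$-Lipschitz,

$$|c_j(g,g')-c_j(g,g'')|\le\mathbb E\big[|a_j(g)|\,|\langle y_j,g'-g''\rangle|\big]\le\frac{8\epsilon R(g)}{\sqrt D}\|g'-g''\|.$$

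The last step is Hölder's inequality with exponents $1/\theta\ge2$ and $p$, together with the moment bound and (3). Apply (G2) in $g'$ and then (G1) in $g$. ∎

We next bound the sum of squares that enters Lemma 4.4.

**Lemma C.1.** *Let $V(g)=\sum_ja_j(g)^2$. With probability at least $1-\delta/8$, we have $\|V\|_{2s}\le C\ell$.*

*Proof.* Fix $g$. Put $\bar V=\mathbb EV\le64\ell R^2$ and

$$b_j=a_j^2-\mathbb Ea_j^2,\qquad W=|s!\,e_s(b)|^{1/s}.$$

We have $|b_j|\le16$ and $\sum_jb_j^2\le16(V+\bar V)$. Lemma 4.4 gives

$$V\le\bar V+\sqrt{128s(V+\bar V)}+64s+2W.$$

The square root is at most $(V+\bar V)/2+64s$, so

$$V\le3\bar V+256s+4W.\tag{8}$$

By $2s$-wise independence, the monomials of $e_s(b)$ are orthogonal. Also $\mathbb Eb_j^2\le16\,\mathbb Ea_j^2$. Therefore

$$\mathbb EW^{2s}=(s!)^2e_s\big((\mathbb Eb_j^2)_j\big)\le s!\Big(\sum_j\mathbb Eb_j^2\Big)^s\le(16s\bar V)^s.$$

Integrating over $g$ with (G1) gives $\mathbb E\|W\|_{2s}^{2s}\le(Cs\ell)^s$. By Markov's inequality, $\|W\|_{2s}\le C\sqrt{s\ell\Delta}$ with probability at least $1-\delta/8$. Take norms in (8) and use $s\Delta\le\ell$. ∎

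**Lemma C.2.** *With probability at least $1-\delta/4$, we have $[F]\le Cn\kappa$.*

*Proof.* For $I\subseteq\{1,\dots,n\}$, put

$$F_I=\sum_{j\in I}a_j,\qquad H_I=q!\;\mathbb E_g\,e_q\big((a_j(g))_{j\in I}\big).$$

When $q=0$, this means $H_I=1$.

Expand $H_I^2$ using two independent Gaussian vectors. By $2q$-wise independence, products of monomials with different index sets have mean zero. Lemma 4.5 and Minkowski's inequality give

$$\mathbb EH_I^2=(q!)^2\,\mathbb E_{g,g'}e_q\big((c_j)_{j\in I}\big)\le q!\;\mathbb E_{g,g'}\Big(\sum_j|c_j|\Big)^q\le\big(Cs\ell\sqrt{s/D}\big)^q.\tag{9}$$

Define

$$Z=\begin{cases}H_{\{1,\dots,n\}}^2,&s\text{ even},\\[2pt]2^{-n}\sum_I\|F_I\|_2^2\,H_{I^c}^2,&s\text{ odd}.\end{cases}$$

For odd $s$, each term in the expansion of $\|F_I\|_2^2H_{I^c}^2$ involves at most $2+2q=2s$ samples. The sets $I$ and $I^c$ are disjoint, so the expectation factors. Moreover, $\mathbb E\|F_I\|_2^2\le C\ell$ by Lemma 4.5. For either parity, (9) and (2) now give

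$$\mathbb EZ\le(Cs\ell)^s(s/D)^{q/2}=(Cs\ell\,\Gamma/D)^s.\tag{10}$$

We claim that, on the event of Lemma C.1,

$$[F]\le C\big(\sqrt{s\ell}+Z^{1/(2s)}\big).\tag{11}$$

When $q\ge2$, apply Lemma 4.4 to $(a_j(g))_{j\in I}$ with $r=q$ and $T(g)=\sqrt{8sV(g)}+16s$. On this event, $\|T\|_q\le C\sqrt{s\ell}$. Integrating over $g$ gives $\|F_I\|_q^q\le2^qH_I+(C\sqrt{s\ell})^q$. By (G3),

$$[F_I]\le C_2\big(|H_I|^{1/q}+\sqrt{s\ell}\big)\quad\text{for every }I,\tag{12}$$

where $C_2$ is absolute. For even $s$, this is (11).

Let $s$ be odd, and fix $\|u\|\le\sqrt s$. Put

$$\beta_j=\mathbb E_g[a_j\operatorname{sgn}(F)L_u],\qquad\beta=\sum_j\beta_j=\mathbb E_g[|F|L_u].$$

Jensen's inequality and (G3) give $\sum_j\beta_j^2\le[V]\le C\ell$. Suppose that $\beta\ge C_3\sqrt{s\ell}$, where $C_3$ is a sufficiently large absolute constant.

For a uniformly random $I$, the sum $\sum_{j\in I}\beta_j$ has mean $\beta/2$ and variance $\frac14\sum_j\beta_j^2$. By Chebyshev's inequality, it lies in $[\beta/4,3\beta/4]$ for at least half of all sets $I$. For these sets, both $[F_I]$ and $[F_{I^c}]$ are at least $\beta/4$. Then (G3) and (12) imply

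$$\|F_I\|_2\ge e^{-s/2}\beta/4,\qquad|H_{I^c}|\ge(c\beta)^q.$$

The second inequality is trivial when $q=0$. Since $q+1=s$, we obtain $Z\ge(c'\beta)^{2s}$. Taking the supremum over $u$ proves (11).

Finally, (10) and Markov's inequality give $Z^{1/(2s)}\le C\sqrt{s\ell\,\Gamma\Delta/D}$ with probability at least $1-\delta/8$. Since $D+\Gamma\Delta\le2m$, inequality (11) yields $[F]\le C\sqrt{s\ell m/D}=Cn\kappa$. ∎

*Proof of Lemma 4.2.* Fix $\|u\|\le\sqrt s$ and $\|\zeta\|\le1$. Write

$$\psi(y)=e^{-\|y-\zeta\|^2/2},\qquad\phi(y)=\psi(y)\big(e^{\mathrm i\langle y,u\rangle}-1\big).$$

*Expectation.* Put $x=\langle y_j,u\rangle$. Since $\mathbb Ex=0$,

$$\mathbb E\phi(y_j)=\mathbb E\big[\psi(y_j)(e^{\mathrm ix}-1-\mathrm ix)\big]+\mathrm i\,\mathbb E\big[(\psi(y_j)-\psi(0))x\big].$$

We have $|e^{\mathrm ix}-1-\mathrm ix|\le2|x|^p$ and $|\psi(y)-\psi(0)|\le\min\{1,\|y\|\}$. Lemma A.1 gives $\mathbb E\|y_j\|^p\le\epsilon$. Using (3), Hölder's inequality and $1/\theta\ge p$, we obtain

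$$|\mathbb E\phi(y_j)|\le2\epsilon(s/D)^{p/2}+\epsilon^\theta\epsilon^{1/p}\sqrt{s/D}\le3\epsilon\sqrt{s/D}\le3\kappa.\tag{13}$$

*Fluctuation.* For $a=u-\mathrm i\zeta$, define

$$K_{u,\zeta}(g)=\exp\big(a^\top g-a^\top a/2-\|\zeta\|^2/2\big),$$

where the transpose involves no conjugation. Direct calculation gives

$$|K_{u,\zeta}|=L_u,\qquad\mathbb E_gK_{u,\zeta}=e^{-\|\zeta\|^2/2},\qquad\mathbb E_g\big[e^{\mathrm i\langle y,g\rangle}K_{u,\zeta}\big]=\psi(y)e^{\mathrm i\langle y,u\rangle}.$$

Consequently,

$$\phi(y)=\mathbb E_g\Big[\big(e^{\mathrm i\langle y,g\rangle}-e^{-\|y\|^2/2}\big)\big(K_{u,\zeta}-K_{0,\zeta}\big)\Big].$$

The real and imaginary parts of the first factor are the functions $h$ for $\chi=\cos-1$ and $\chi=\sin$. Let $F_{\cos}$ and $F_{\sin}$ be the corresponding sums in (4). Then

$$\Big|\sum_j\big(\phi(y_j)-\mathbb E\phi(y_j)\big)\Big|\le2[F_{\cos}]+2[F_{\sin}].\tag{14}$$

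The right side does not depend on $u$ or $\zeta$. Apply Lemma C.2 to both terms and combine with (13). ∎

## D Filtering Step

*Proof of Lemma 4.3.* By translation and scaling, we may assume $\mu=0$ and $\omega=1$.

*A weighting with small mean and covariance.* For every positive integer $N$, we have $1-\cos(Nx)\le N^2(1-\cos x)$. The hypothesis therefore implies, for all $u\in\mathbb R^d$,

$$\sum_jw_j\big(1-\cos\langle x_j,u\rangle\big)\le(1+\|u\|)^2\eta.$$

Average this over $u\sim N(0,M)$, where $M\succeq0$ has trace one. Since $1-e^{-r/2}\ge\min\{r,1\}/3$ for $r\ge0$,

$$\sum_jw_j\min\{x_j^\top Mx_j,1\}\le12\eta.$$

The left side is the minimum of $\sum_j(w_j^*x_j^\top Mx_j+w_j-w_j^*)$ over $0\le w^*\le w$. By the minimax theorem, a single such $w^*$ satisfies

$$\Big\|\sum_jw_j^*x_jx_j^\top\Big\|+\sum_j(w_j-w_j^*)\le12\eta.\tag{15}$$

For a unit vector $v$, the hypothesis also gives $|\sum_jw_j\sin\langle x_j,v\rangle|\le\eta$. Combining this with (15) and $|x-\sin x|\le x^2$ yields

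$$\Big\|\sum_jw_j^*x_j\Big\|\le13\eta.\tag{16}$$

*The iterations.* Split each current weight into a good part $w_j^{\rm g}=\tilde w_jw_j^*/w_j$ and a bad part $w_j^{\rm b}=\tilde w_j-w_j^{\rm g}$. We show by induction that the filter has never removed more good weight than bad weight.

Assume this at the start of a round. By (15), the removed good weight and the remaining bad weight are each at most $12\eta$. The remaining good weight is at least $1-24\eta\ge1/2$. Cauchy–Schwarz, (15) and (16) give $\|\sum_jw_j^{\rm g}x_j\|\le25\eta$. By the definition of $\bar x$ and Cauchy–Schwarz,

$$\Big\|\sum_jw_j^{\rm g}(x_j-\bar x)\Big\|=\Big\|\sum_jw_j^{\rm b}(x_j-\bar x)\Big\|\le\sqrt{12\eta\lambda}.$$

Hence

$$\|\bar x\|\le50\eta+7\sqrt{\eta\lambda}.\tag{17}$$

If $\lambda>100\eta$, then, since $\eta\le10^{-4}$,

$$\sum_jw_j^{\rm g}\tau_j\le24\eta+2\|\bar x\|^2\le24\eta+10^4\eta^2+196\eta\lambda<\frac\lambda2=\frac12\sum_j\tilde w_j\tau_j.$$

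So the update removes less good weight than bad weight, which completes the induction.

In particular, the weights never all vanish. The algorithm stops with $\lambda\le100\eta$, and (17) gives $\|\bar x\|\le120\eta$. ∎

## E Proofs of Theorem 1 and Corollary 3

*Proof of Theorem 1.* With probability at least $1-\delta$, the conclusions of Lemmas 4.1 and 4.2 both hold. Take $\zeta=(z-\mu)/B$ in Lemma 4.2 and normalize the weights. This gives

$$\sup_{\|u\|\le\omega}\Big|\sum_jw_je^{\mathrm i\langle X_j-\mu,u\rangle}-1\Big|\le3C_1\kappa.$$

The proof of Lemma 4.2 uses only $C_0\ge1$, so $C_1$ does not depend on $C_0$. By (2), we can choose $C_0$ so that $3C_1\kappa\le10^{-4}$. Lemma 4.3 then bounds the error by $360C_1\kappa/\omega$, and

$$\frac\kappa\omega=18\,\epsilon^{1/2-1/p}\sqrt{\frac mn}=18\max\left\{\Big(\frac mn\Big)^\theta,\sqrt{\frac mn}\right\}.$$

The algorithm computes pairwise distances and at most $n$ top eigenvectors, so it runs in polynomial time. ∎

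*Proof of Corollary 3.* Take $s=2\lceil k/\log(e+d/k)\rceil$. Then $s$ is even, $s\le3k$, and $\Delta\le\sqrt{e+d/k}$. Thus

$$s\Delta\le m_s\le d+\sqrt{3k(d+3k)(e+d/k)}\lesssim d+k,$$

and Theorem 1 applies.

For the converse, take $s$ as in Theorem 2. That theorem forces $se^{k/s}\le m_s\le K'(d+k)$, where $K'=\max\{e,(K/c)^{1/\theta}\}$. Since $x\le e^{x/2}$ for $x=k/s$, we obtain $e^{k/(2s)}\le K'(1+d/k)$. The claim follows from $t\ge2s$. ∎

## F Martingale Dependence

**Theorem 4.** *Suppose that, almost surely, the conditional law of each $X_j$ given $X_1,\dots,X_{j-1}$ has mean $\mu$ and satisfies (MC). If $n\ge Ck$, then Algorithm 1 with $s=\lceil k\rceil$ attains the radius (1) with probability at least $1-\delta$.*

*Proof.* Lemma 4.1 holds with Azuma's inequality in place of the moment calculation. In (4), (13) and (14), replace each expectation over $X_j$ by the conditional expectation given the past. The proofs of (13), (14) and the first assertions of Lemma 4.5 apply to each conditional law. It remains to replace Lemma C.2.

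For fixed $g$, the $a_j(g)$ are martingale differences bounded by $4$. Their conditional variances sum to at most $v=64\ell R(g)^2$. Freedman's inequality [Fre75] gives

$$\mathbb P\{|F(g)|\ge x\}\le2\exp\Big(-\frac{x^2}{2v+8x/3}\Big).$$

Since $s\le\ell$, integration yields $\mathbb E|F(g)|^{2s}\le(Cs\ell R(g)^2)^s$. Now integrate over $g$, use (G1), and apply Markov's inequality with $\Delta\le e$. With probability at least $1-\delta/4$,

$$[F]\le C\|F\|_{2s}\le C'\sqrt{s\ell}\le C'n\kappa.$$

The proof of Theorem 1 now applies, with $m_s\asymp d+k$. ∎
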